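\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\eps}{\epsilon}
\newcommand{\lv}{\underline v}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\begin{center}
{\large\bf An instance-optimal and doubly robust approach for estimating equations with missing data, without positivity, smoothness or identification}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We study parameters defined by general estimating equations when data are missing at random. Liu, Yuan, Li \& Liu (2016) gave an estimator that is asymptotically normal if either a propensity model or a regression model is correct, and efficient if both are. They require response probabilities bounded away from zero, smooth equations and strong identification. We construct an estimator with a finite-sample guarantee that needs none of these conditions. It is compared, at each data distribution, with the two-point testing bound for an oracle that knows the propensity function and knows which working model is correct. If the working conditional density is correct, this bound is attained up to a logarithmic factor in the sample size, and up to a constant at high confidence levels. The same holds under a correct propensity model, provided that the data are noisy where responses are rare, and under a correct regression model for bounded, noisy estimating functions. Under the propensity model with no further condition, the estimator matches an oracle that has about $n^{2/3}$ observations, and the exponent $2/3$ is best possible. In regular problems the estimator equals that of Liu et al.\ with probability tending to one, and so keeps its limiting distribution and efficiency.

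\medskip
\noindent{\bf Keywords:} Doubly robust inference; Estimating equations; Generalized empirical likelihood; Hellinger distance; Missing data; Weak overlap

\section{Introduction}

Many parameters in applied work are defined by estimating equations (EEs) whose arguments are only partly recorded. Let $z=(x,y)$ have law $F$. We observe $n$ independent copies of
\begin{equation}\label{data}
(x,\delta,\delta y),
\end{equation}
where $\delta\in\{0,1\}$ indicates that $y$ was recorded. For a known function $s$ with values in $\mathbb R^r$, the target $\beta^*\in\mathcal B\subset\mathbb R^p$ satisfies
\begin{equation}\label{ee}
E\{s(z,\beta^*)\}=0 .
\end{equation}
The data are missing at random: $P(\delta=1\mid x,y)=\omega(x)$.

The augmented estimator of Robins, Rotnitzky \& Zhao (1994) is consistent when a working model for either $\omega(x)$ or $E\{s(z,\beta)\mid x\}$ is correct. Liu, Yuan, Li \& Liu (2016) used empirical likelihood (EL) to construct an efficient and doubly robust (EDR) estimator for (\ref{ee}). Their Theorems 3.1--3.3 show that it is asymptotically normal under either model, optimal in a linear class under the propensity model, and attains the semiparametric bound $\Sigma_0$ under both. Other refinements of double robustness improve the variance (Tan, 2010; Rotnitzky et al., 2012), allow several models (Han \& Wang, 2013), or reduce the effect of flexible nuisance estimates (van der Laan et al., 2024; Gu et al., 2026). These works concern regular problems, where the target rate is $n^{-1/2}$.

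Regularity is easily lost. Positivity, $\inf\omega>0$, already fails for a logistic propensity with normal covariates, and without it $\Sigma_0$ can be infinite (Khan \& Tamer, 2010). For treatment effects under weak overlap, Ma et al.\ (2023) and Dorn (2025) obtain limiting distributions of trimmed or clipped doubly robust estimators under smoothness or tail conditions. Yang, Thomas \& Li (2026) find that with poor overlap the doubly robust estimator can be worse than the estimator based on a correct outcome model alone. Finite-sample optimality is known for linear functionals within a single model, with a known propensity (Wang, Agarwal \& Dud\'ik, 2017; Mou, Wainwright \& Bartlett, 2022) or a correct kernel class for the regression (Mou et al., 2023).

A benchmark that remains meaningful in irregular problems is Le Cam's two-point bound, expressed through the Hellinger modulus of Donoho \& Liu (1991). Whether one estimator can attain it at every distribution depends on the model. Compton \& Valiant (2025) give both positive and negative answers for location problems with complete data.

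In this paper we study that question for EEs with missing data, when it is not known which working model is correct. We construct one estimator that, with high probability, takes a value which an oracle with a comparable sample size could not have ruled out. The estimator adapts to the overlap and to the strength of identification. It can be faster than the augmented estimator by a power of $n$, and in regular problems it retains the conclusions of Liu et al.\ (2016). We know of no earlier doubly robust estimator with such a guarantee, even for a mean.

Three ingredients are borrowed. Our bounded criterion function comes from $\rho$-estimation (Baraud \& Birg\'e, 2018), and is also the Hellinger form of generalized EL (Kitamura, Otsu \& Evdokimov, 2013). Clipping the augmentation term so that the estimating function is bounded below is an idea of Waudby-Smith et al.\ (2024). Giving priority to the most restrictive acceptable model is in the spirit of Lepski's rule. The main new steps are a duality inequality, which shows that a finite-dimensional family of clipped functions detects Hellinger distance, and a decomposition that prevents a wrong outcome model from doing harm.

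Section 2 defines the benchmark. Section 3 gives the estimator and its finite-sample properties. Section 4 treats regular problems, Section 5 gives an example, and Section 6 concludes. Conditions and proofs are in the Appendix.

\section{Indistinguishable parameters in missing data problems}

We use the working models of Liu et al.\ (2016). They are a propensity model $\pi(x,\gamma)\in(0,1)$, a conditional density $f(y\mid x,\alpha)$ with $\alpha\in\mathcal A$, and the induced regression model
$u(x,\beta,\alpha)=\int s(z,\beta)f(y\mid x,\alpha)\,dy$. Here $dy$ is any dominating measure. Consider three hypotheses:
\begin{itemize}
\item[H1:] the conditional density of $y$ given $x$ is $f(y\mid x,\alpha^*)$ for some $\alpha^*$;
\item[H2:] for some $\alpha^*$ and all $\beta$, $E\{s(z,\beta)\mid x\}=u(x,\beta,\alpha^*)$;
\item[H3:] $\omega(x)=\pi(x,\gamma^*)$ for some $\gamma^*$.
\end{itemize}
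H1 implies H2, and double robustness refers to the union of H2 and H3.

For finite measures write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $P_G$ be the law of (\ref{data}) when $z\sim G$ and the propensity is the true $\omega$. Write $P=P_F$, let $P_n$ be the empirical law, and use $P\chi$ for the mean of $\chi$ under $P$.

Let $\mathcal G_1(\beta,\alpha)$ be the set of laws of $z$ with conditional density $f(y\mid x,\alpha)$. Let $\mathcal G_2(\beta,\alpha)$ be the set of laws with $E_G\{s(z,\beta)\mid x\}=u(x,\beta,\alpha)$, and let $\mathcal G_3(\beta,\alpha)$ be the set of all laws. With $\inf\emptyset=2$, define
\begin{equation}\label{Dj}
D_j(\beta)=\inf_\alpha\ \lim_{\iota\downarrow0}\ \inf\big\{H^2(P_F,P_G):\ G\in\mathcal G_j(\beta,\alpha),\ \|E_Gs(z,\beta)\|\le\iota\big\}.
\end{equation}
Thus $D_j(\beta)$ measures how far the observed-data law must move, within model $j$, for $\beta$ to solve (\ref{ee}). The limit in $\iota$ only handles boundary cases. By convexity it can be replaced by $\iota=0$ whenever $0$ is in the relative interior of the set of attainable values of $E_Gs$.

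The following is Le Cam's bound, in the form that we need.

\begin{theorem}\label{lecam}
Let $5\le t\le n$. If $H^2(P_F,P_G)\le t/(4n)$, then every test between $P_F$ and $P_G$ based on $n$ observations has an error probability greater than $2e^{-t}$.
\end{theorem}

Hence values with $D_j(\beta)<t/(4n)$ cannot be ruled out at this confidence level, even if H$j$ and $\omega$ are known. If $\beta$ is the parameter of such a $G$, then in any norm every estimator errs by at least $\|\beta-\beta^*\|/2$ with probability greater than $2e^{-t}$, under $F$ or under $G$. We therefore call an estimator instance-optimal under H$j$ if $D_j(\hat\beta)$ is of order $t/n$ with probability $1-2e^{-t}$.

\begin{remark}\rm
This notion extends semiparametric efficiency, up to constants. Suppose that $s$ is bounded and $\inf\omega>0$. Put $\bar s=Es(z,\beta)$ and $u^*=E(s\mid x)$, and suppose that $\varphi=u^*+\delta(s-u^*)/\omega$ has a uniformly nonsingular covariance $\Omega$. As $\bar s\to0$,
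\[
D_3(\beta)=\{1/4+o(1)\}\,\bar s\T\Omega^{-1}\bar s .
\]
For the upper bound take $dG/dF=1-\bar s\T\Omega^{-1}\{u^*-\bar s+(s-u^*)/\omega\}$. For the lower bound take $X=\bar s\T\Omega^{-1}\varphi/2$ in (\ref{weak}). So for smooth, strongly identified EEs, $4D_3(\beta)$ is locally $(\beta-\beta^*)\T\Sigma_0^{-1}(\beta-\beta^*)$.
\end{remark}

\section{Instance-optimal and doubly robust estimator}

For $X\in[-1,\infty]$ let $\phi(X)=X/(2+X)\in[-1,1]$. This function takes the place of $\log(1+X)$ in the EL criterion.

We first modify the augmented estimating function. Add a symbol $\circ$ with $u(x,\beta,\circ)=0$. Given $\beta$, a \emph{tuning} consists of $\tau\in[0,1/2]$, $\kappa\in(0,1]$, $\gamma'$, $\alpha'\in\mathcal A\cup\{\circ\}$ and a vector $\lambda$ such that
\[
v(z):=\lambda\T s(z,\beta)\ge-1/2\quad\text{for all }z .
\]
Write $\pi'=\pi(x,\gamma')$ and $\lv(x)=\inf_yv(x,y)$. Let $a(x)$ be the point of $[\lv,\lv+\tau\pi']$ nearest to $1\{\pi'<\kappa\}\lambda\T u(x,\beta,\alpha')$. For a function $g\ge\lv$, put
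\begin{equation}\label{Tdef}
Tg=a+\delta(g-a)/\pi' .
\end{equation}
Then $Tg\ge a-\tau\ge-1$. We apply $T$ to $v$ and to $\mu=\lambda\T u(x,\beta,\alpha)\ge\lv$.

If $s$ is bounded, choose a matrix $W(x,\beta)$ with $\{s(x,y,\beta)-s(x,y',\beta)\}^{\otimes2}\le W(x,\beta)$ for all $y,y'$, where $e^{\otimes2}=ee\T$. The choice $W=4\sup\|s\|^2I$ is always available. If $s$ is unbounded, put $W=0$. Let $W^+$ be the Moore--Penrose inverse.

Each model is given a family of contrasts. Write $u,f,\pi$ for the working functions at $\alpha,\gamma$, and $u',f',\pi'$ for those at $\alpha',\gamma'$. The family $\Phi_2(\beta,\alpha)$ consists of
\begin{align}
&\phi(Tv)-\phi(T\mu)&&\text{for all tunings},\label{cA}\\
&\phi(\lambda\T u)&&\text{for all $\lambda$ with }\textstyle\inf_x\lambda\T u\ge-1/2,\label{cC}\\
&\phi\{\delta(u'-u)\T W^+(s-u)/4\}&&\text{for all }\alpha'\in\mathcal A.\label{cM}
\end{align}
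The family $\Phi_1(\beta,\alpha)$ consists of $\Phi_2(\beta,\alpha)$ and, with $0/0=1$ and $0\cdot\infty=0$,
\begin{equation}\label{cL}
\phi\{\delta(f'/f-1)/2\}\qquad\text{for all }\alpha'\in\mathcal A .
\end{equation}
The family $\Phi_3(\beta,\gamma)$ consists, for all tunings, of
\begin{equation}\label{cP}
\phi\big[\{(1+Tv)L\}^{1/2}-1\big],\qquad L=\Big(\frac{\pi'}{\pi}\Big)^{\delta}\Big(\frac{1-\pi'}{1-\pi}\Big)^{1-\delta}.
\end{equation}

Let $\Phi$ be the union of these families over all parameter values, together with all functions $\phi(Tv)$ and $\phi(T\mu)-\phi(\mu)$. Let $V\ge1$ bound the Vapnik--Chervonenkis (VC) dimension of the subgraphs of $\Phi$. This number depends on $s$, $W$ and the working models, but not on $F$ or $\omega$. It is finite for common parametric models; see the Appendix. Fix $t>0$ and put
\begin{equation}\label{epsdef}
\eps=13\{3V\log(4n)+t\}/n .
\end{equation}
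Writing $\theta$ for $\alpha$ when $j\le2$ and for $\gamma$ when $j=3$, define
\begin{equation}\label{Bj}
\hat B_j=\Big\{\beta\in\mathcal B:\ \sup_{\chi\in\Phi_j(\beta,\theta)}P_n\chi\le2\eps\ \text{ for some }\theta\Big\}.
\end{equation}
If $s$ is unbounded, we set $\hat B_2=\emptyset$.

We also apply a standard residual check, which is needed only for Section 4. Let $h$ range over the indicators of orthants with rational vertices. For $j=1,2,3$ respectively, enumerate as $R_{j1}(\theta),R_{j2}(\theta),\dots$ the residuals
\[
\delta\Big\{h(z)-\int h(x,y)f(y\mid x,\alpha)\,dy\Big\},\quad
\frac{\delta h(x)\{s_l(z,\beta)-u_l(x,\beta,\alpha)\}}{2\sup\|s\|},\quad
h(x)\{\delta-\pi(x,\gamma)\},
\]
where $l\le r$ and $\beta$ runs through a countable dense subset of $\mathcal B$. We reset $\hat B_j$ to $\emptyset$ if $\inf_\theta\max_{k\le n}|P_nR_{jk}(\theta)|>\eps^{1/2}$.

Finally, let $\hat B$ be the first nonempty set in the list $\hat B_1,\hat B_2,\hat B_3,\mathcal B$. Let $\tilde\beta\in\mathcal B$ be any pilot estimator, for instance the EDR estimator, defined arbitrarily when its equations have no solution. Our estimator is
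\begin{equation}\label{est}
\hat\beta=\tilde\beta\ \text{ if }\tilde\beta\in\hat B,\qquad \hat\beta=\text{any point of }\hat B\ \text{ otherwise.}
\end{equation}

Two measures of conditional noise enter the analysis, although the estimator uses neither. Let $\rho(x,\beta)$ be the largest $\rho\in[0,1]$ with $\var\{s(z,\beta)\mid x\}\ge\rho W(x,\beta)$, and let
\[
\nu(x,\beta,\alpha')=\inf_{\lambda\in\mathbb R^r}E\Big(1\wedge\big[1+\lambda\T\{s(z,\beta)-u(x,\beta,\alpha')\}\big]^2\ \Big|\ x\Big).
\]
For a mean with $y,\beta\in[0,1]$ and $W=1$, we have $\rho=\var(y\mid x)$. Treating $|\lambda|\le1/2$ and $|\lambda|>1/2$ separately also gives $\nu(x,\beta,\circ)\ge\var(y\mid x)/4$.

The next theorem is our main result. Throughout, $C$ denotes an absolute constant.

\begin{theorem}\label{main}
Assume conditions C1--C2 in the Appendix. Suppose that H$j$ holds, with $s$ bounded if $j=2$. For every $n$ and $t>0$, the following holds with probability at least $1-2e^{-t}$. We have $\beta^*\in\hat B_j$, and every $\beta\in\hat B_1\cup\dots\cup\hat B_j$, in particular $\beta=\hat\beta$, satisfies
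\begin{align}
D_1(\beta)&\le C\eps&&\text{if }j=1,\label{b1}\\
D_2(\beta)&\le C\inf_{0<\kappa\le1}\big[\eps/\kappa^2+P\{\delta=1,\ \rho(x,\beta)<\kappa\}\big]&&\text{if }j=2,\label{b2}\\
D_3(\beta)&\le C\inf_{0<\kappa\le1,\ \alpha'}\big[\eps/\kappa+\kappa P\{\delta=1,\ \omega(x)\vee\nu(x,\beta,\alpha')<\kappa\}\big]&&\text{if }j=3.\label{b3}
\end{align}
\end{theorem}

Conditions C1--C2 ask only for integrability, measurability and $V<\infty$. The function $s$ may be discontinuous, $\beta^*$ need not be unique, and $\omega$ may be arbitrarily small. Under H1 or H2, $\omega$ may vanish on a set of positive probability.

When $t\ge V\log(4n)$ we have $\eps\le52t/n$, so (\ref{b1}) matches Theorem \ref{lecam} up to a constant. So does (\ref{b2}) when $\rho$ is bounded below, and so does (\ref{b3}) when $\omega\vee\nu$ is bounded below. In these cases, not knowing which model is correct costs only a constant factor in sample size. For smaller $t\ge5$ the factor is of order at most $V\log(4n)$.

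Since $P(\delta=1,\omega<\kappa)\le\kappa$, taking $\kappa=1\wedge\eps^{1/3}$ in (\ref{b3}) gives a bound with no condition on overlap or noise.

\begin{corollary}\label{region}
Under the assumptions of Theorem \ref{main}, for any $j$, the region $\hat B_1\cup\hat B_2\cup\hat B_3$ covers $\beta^*$ with probability at least $1-2e^{-t}$. Under H3, on the same event, all its points, including $\hat\beta$, satisfy
\[
D_3(\beta)\le C\min\{\eps/\textstyle\inf_x\omega(x),\ \eps^{2/3}\}.
\]
\end{corollary}

Both terms in this minimum are necessary, even when the propensity is known.

\begin{theorem}\label{sharp}
Let $s=y-\beta$ with $y,\beta\in[0,1]$, let $x$ be uniform on $[0,1]$, and let $\omega\equiv\kappa$ be known. Suppose that $t\ge5$ and $(t/n)^{1/3}\le\kappa<1$. For every estimator $\check\beta$ there is a law $F$ under which
\[
D_3(\check\beta)\ge\frac{t}{4096\,n\kappa}
\]
with probability greater than $2e^{-t}$. At $\kappa=(t/n)^{1/3}$ the right side is $(t/n)^{2/3}/4096$.
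\end{theorem}

For bounded EEs there are also explicit error bounds that involve no noise condition.

\begin{theorem}\label{explicit}
Assume C1--C2, $\|s\|\le1$ and $W\le4I$. If H2 or H3 holds, then with probability at least $1-2e^{-t}$ the function $\bar s(\beta)=Es(z,\beta)$ satisfies
\begin{equation}\label{e1}
\|\bar s(\hat\beta)\|\le C\inf_{0<\eta\le1/2}\Big[\frac{\eps}{\eta}+E\min\Big\{1,\frac{\eta}{\omega(x)}\Big\}\Big].
\end{equation}
Suppose that H2 holds and that $\|Ed\|^2\le ME(\omega\|d\|^2)$ for all differences $d=u(x,\beta,\alpha)-u(x,\beta,\alpha^*)$. Then, with the same probability,
\begin{equation}\label{e2}
\|\bar s(\hat\beta)\|\le C\{(1+M)\eps\}^{1/2}.
\end{equation}
\end{theorem}

\begin{remark}\rm
The bounds (\ref{b1}) and (\ref{b3}) allow unbounded $s$. If $s$ is unbounded in every direction, then $D_3\equiv0$, because no finite-sample guarantee is possible under H3 alone (Bahadur \& Savage, 1956). A known moment bound restores one, and can be entered as an extra equation. For example, take $s=(y-\beta_1,\,y^2-\beta_2)\T$ and restrict $\mathcal B$ to $\beta_2\le M$. Since $H^2(P_F,P_G)\ge(\inf\omega)H^2(F,G)$, the Cauchy--Schwarz inequality gives $|\beta_1-\beta_1^*|^2\le4MD_3(\beta)/\inf\omega$. No higher moment is needed.
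\end{remark}

\section{Estimation of $\beta^*$ when the problem is regular}

The finite-sample guarantees cost nothing in first-order efficiency.

\begin{theorem}\label{regular}
Assume C1--C4, with $F$, $\omega$ and the working models fixed. Let $t=t_n\to\infty$ with $t_n=o(n)$. If $\tilde\beta-\beta^*=O_p(n^{-1/2})$, then $\hat\beta=\tilde\beta$ with probability tending to one.
\end{theorem}

This theorem does not require $s$ to be bounded. Take the EDR estimator as the pilot, and suppose that the conditions of Theorem 3.1 of Liu et al.\ (2016) also hold. Then, under H2 or H3,
\[
n^{1/2}(\hat\beta-\beta^*)\stackrel{d}{\longrightarrow}N(0,\Sigma_{EDR}),
\]
where $\Sigma_{EDR}$ is their covariance matrix, which equals $\Sigma_0$ when both models are correct. Any other root-$n$ consistent estimator can serve as the pilot. It then keeps its limiting distribution and acquires the guarantees of Section 3.

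\section{An example}

Let $x$ be uniform on $(0,1)$ and let $\omega(x)=x^{1/\zeta}$ for an unknown $\zeta\in(0,1)$. Let $y$ be binary with $m(x)=E(y\mid x)\in[1/4,3/4]$, and let $s=y-\beta$ with $\beta\in[0,1]$. Use the working models $\pi=x^\gamma$, $\gamma>0$, and $P(y=1\mid x)=\alpha_0(1-x)+\alpha_1x$, $\alpha\in[0,1]^2$.

Here $\Sigma_0=\infty$. The term $\delta(y-m)/\omega$ has tail index $1+\zeta$, so the augmented estimator converges at the rate $n^{-\zeta/(1+\zeta)}$ even if it is given the true $\omega$ and $m$.

Since $E\min(1,\eta/\omega)\le\eta^\zeta/(1-\zeta)$, (\ref{e1}) bounds the error of $\hat\beta$ by a multiple of $\eps^{\zeta/(1+\zeta)}$ for every $m$. Raising $m$ by $1/4$ on $\{\omega\le\eta\}$ moves the mean by $\eta^\zeta/4$ at a squared Hellinger distance of at most $2\eta^{1+\zeta}$. By Theorem \ref{lecam}, an error of order $(t/n)^{\zeta/(1+\zeta)}$ is therefore unavoidable under H3.

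If $m$ happens to be linear, then (\ref{e2}) applies, because the $\omega$-weighted Gram matrix of $(1,x)$ is nonsingular. With $t=\log n$, the same estimator then has error $O_p\{(\log n/n)^{1/2}\}$ for every $\zeta$. At $\zeta=1/4$, for example, the augmented estimator has rate $n^{-1/5}$.

\section{Conclusion}

We have extended doubly robust estimation for general EEs from a limit theorem for regular problems to a finite-sample comparison with the two-point bound at each distribution. Positivity, smoothness and identification are not assumed. Under the propensity model the worst-case gap to that bound is determined exactly, up to a logarithm, and in regular problems the EDR estimator is recovered.

The results have limits. The estimator depends on $t$ and on a bound for $V$, the constants are conservative, and we give no efficient algorithm for the nonconvex problem (\ref{Bj}). Under H2 alone the finite-sample results need bounded $s$, and we do not claim that the dependence on $\rho$ in (\ref{b2}) is optimal. We do not know whether the factor $\log n$ is needed at a fixed confidence level.

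\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Write $F_X$ for the law of $x$ and $F_x$ for the conditional law of $y$ given $x$.

\medskip\noindent{\bf Regularity Conditions}

\noindent C1: The observations are independent and identically distributed and missing at random, and (\ref{ee}) holds. The vector $z$ takes values in a known product of Euclidean Borel sets. For each $\beta$, $s(\cdot,\beta)$ is integrable under $F$ and under every $f(\cdot\mid x,\alpha)$.

\noindent C2: $V<\infty$. The functions $s,\pi,f,W$ are Borel, and the suprema and selections that define the procedure, as well as suprema over $\Phi$, are measurable.

\noindent C3: $\omega(x)>0$ almost surely. The parameters $\alpha$ and $\gamma$ range over compact sets. For each $x$, $\pi(x,\gamma)$ is continuous in $\gamma$, and $f(\cdot\mid x,\alpha)$ is continuous in $\alpha$ in total variation. The maps $\beta\mapsto s(\cdot,\beta)$ and $\beta\mapsto u(\cdot,\beta,\alpha)$ are continuous in $L_1(F)$.

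\noindent C4: $E\|s(z,\beta)-s(z,\beta^*)\|=O(\|\beta-\beta^*\|)$ as $\beta\to\beta^*$. The components of $s(z,\beta^*)$ are linearly independent in $L_1(F)$. If H2 holds, so are those of $u(x,\beta^*,\alpha^*)$.

\medskip
C3 and C4 are used only in Theorem \ref{regular}. To check $V<\infty$, suppose that the sample and parameter spaces and the functions $s,\pi,f,u,W$ are definable in the real field with exponentiation. This includes all finite expressions in arithmetic operations, $\exp$, $\log$ and indicators of inequalities. It therefore covers logistic propensities, and Gaussian working densities with polynomial EEs. Infima, projections and pseudo-inverses preserve definability. The structure is o-minimal (Wilkie, 1996), and every definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).

Put $\psi(X)=X/(1+X)$, an increasing function with $\psi(-1)=-\infty$ and $\psi(\infty)=1$. For real $X,Y\ge-1$,
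\begin{equation}\label{conc}
\phi(X)-\phi(Y)\le\phi'(Y)(X-Y)-\tfrac12\{\phi(X)-\phi(Y)\}^2,
\end{equation}
because the gap between $\phi$ and its tangent equals $(1+X/2)\{\phi(X)-\phi(Y)\}^2$. Direct calculation also gives
\begin{equation}\label{phipsi}
\phi-\tfrac12\phi^2\ge\tfrac12\psi,\qquad\text{and}\qquad\psi(X)\ge X-2X^2\ \text{ for }X\ge-\tfrac12 .
\end{equation}
Finally, minimizing $(\sqrt{p}-\sqrt{q})^2+qX$ over $q\ge0$ gives $p\,\psi(X)$. So for any function $X>-1$ of the data,
\begin{equation}\label{weak}
H^2(P,Q)\ge P\psi(X)-QX .
\end{equation}

\noindent{\bf Proof of Theorem \ref{lecam}.} Let $e_0,e_1$ be the error probabilities. Splitting the affinity of the product laws over the rejection region and its complement gives
$e_0^{1/2}+e_1^{1/2}\ge(1-H^2/2)^n\ge e^{-nH^2}\ge e^{-t/4}$.
Hence $\max(e_0,e_1)\ge e^{-t/2}/4>2e^{-t}$. \qed

\begin{lemma}\label{unif}
There is an event $\mathcal E$ of probability at least $1-e^{-t}$ on which $|(P_n-P)\chi|\le P\chi^2/4+\eps$ for all $\chi\in\Phi$. On $\mathcal E$ the following hold.
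\begin{itemize}
\item[(a)] Suppose that $\chi=\phi(X)-\phi(Y)\in\Phi$, where $X,Y\ge-1$, and that for some $\sigma$-field $\mathcal F$, $Y$ is $\mathcal F$-measurable and $E(X\mid\mathcal F)\le Y$. Then $P_n\chi\le\eps$.
\item[(b)] If $\phi(X)\in\Phi$, then $P\psi(X)\le2P_n\phi(X)+2\eps$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{unif}.} We use offset symmetrization, as in Liang, Rakhlin \& Sridharan (2015). Let $\chi$ range over $\Phi\cup(-\Phi)$, so that $|\chi|\le2$, and put $\tilde\chi=\chi+\chi^2/8$. Then
\[
Z:=\sup_\chi\{(P_n-P)\chi-P\chi^2/4\}=\sup_\chi\{(P_n-P)\tilde\chi-(P_n+P)\chi^2/8\}.
\]
Introduce an independent sample, marked by primes, and independent random signs $\sigma_i$. By Jensen's inequality and symmetry,
\[
Ee^{nZ/13}\le E\sup_\chi\exp\Big[\frac1{13}\sum_{i=1}^n\big\{\sigma_i(\tilde\chi_i-\tilde\chi_i')-(\chi_i^2+\chi_i'^2)/8\big\}\Big].
\]
For a fixed vector in $[-2,2]^{2n}$, the exponential has mean at most one over the signs. Indeed, $(\tilde\chi_i-\tilde\chi_i')^2\le(25/8)(\chi_i^2+\chi_i'^2)$ and $25/(16\cdot13^2)\le1/104$.

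Rounding the $2n$ values to multiples of $1/n$ changes the exponent by at most $4/13$. For $\chi\in\Phi$, the rounded vector is determined by the trace of the subgraph on at most $10n^2$ points. By Sauer's lemma, at most $2(4n)^{2V}$ rounded vectors are needed for $\Phi\cup(-\Phi)$. Thus $Ee^{nZ/13}\le2e^{4/13}(4n)^{2V}\le(4n)^{3V}$, and Markov's inequality gives $Z\le\eps$ with probability at least $1-e^{-t}$.

In (a), (\ref{conc}) gives $P\chi\le-P\chi^2/2$, and the claim follows. Part (b) follows from the first inequality in (\ref{phipsi}). \qed

\begin{lemma}\label{dual}
Fix $\beta$. Suppose that $0<\omega\le1$ and $E(\|s\|\mid x)<\infty$ almost surely. Form $T$ with $\pi'=\omega$, and let $S$ be the supremum of $P\psi(Tv)$ over the remaining tuning parameters. For every $\kappa\in(0,1]$ and $\alpha'$,
\[
D_3(\beta)\le1920\,S/\kappa+\kappa P(\delta=1,\ x\in N),\qquad N=\{x:\omega(x)\vee\nu(x,\beta,\alpha')<\kappa\}.
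\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{dual}.}
\emph{Step 1: duality.} Extend $G\mapsto P_G$ linearly to finite measures under which $s$ is integrable. Over such measures define
\[
J_0(m)=\inf\Big\{H^2(P,P_G):\int s\,dG=m\Big\},\qquad J(\lambda)=\inf_G\Big\{H^2(P,P_G)+\int\lambda\T s\,dG\Big\}.
\]
The function $J_0$ is convex and nonnegative, and $J_0(0)\le1$. By the Fenchel--Moreau theorem, its lower semicontinuous envelope at $0$ equals $\sup_\lambda J(\lambda)$. For a probability law $G$ and $k\ge0$,
\[
H^2(P,k^2P_G)=(1-k)^2+kH^2(P,P_G)\ge H^2(P,P_G)/2 .
\]
If the envelope is less than one, the masses along a sequence attaining it stay away from zero. Normalizing them preserves $\int s\,dG\to0$, and so
\begin{equation}\label{fm}
D_3(\beta)\le2\sup_\lambda J(\lambda).
\end{equation}
If the envelope equals one, (\ref{fm}) is trivial.

Fix $\lambda$ with $J(\lambda)>-\infty$, and in the rest of this proof write $v=\lambda\T s$ and $\lv=\inf_yv$. Taking $G$ to be a large multiple of a point mass shows that $v\ge-1$ everywhere.

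\emph{Step 2: an upper bound for $J(\lambda)$.} For each $x$ let $I=[\lv,\lv+4\omega]$. For $b\in I$ put
\[
w=\min\{1,(v-b)/(4\omega)\}\in[-1,1],\qquad w_1=E(w\mid x),\qquad w_2=E(w^2\mid x).
\]
As a function of $b$, $w_1$ is continuous, nonincreasing, and nonnegative at $\lv$. Take $b=b(x)$ to be the largest point of $I$ with $w_1\ge0$. Then either $w_1=0$ or $b=\lv+4\omega$.

Given $\iota>0$, choose $y_0(x)$ with $v(x,y_0)\le\lv+\iota$. The function $\lv$ is universally measurable, and $y_0$ can be chosen so (Bertsekas \& Shreve, 1978, Propositions 7.47 and 7.50). Let $K_x$ be the probability measure obtained by adding to $(1-w)F_x$ a mass $w_1$ at $y_0$. We use subadditivity of $H^2$, the bound $|1-\sqrt{1-w}|\le|w|$, and the identities $(1-w)(v-b)=4\omega w(1-w)$ and $w_1(\lv-b)=-4\omega w_1$. They give
\[
H^2(F_x,K_x)\le w_1+w_2,\qquad\int v\,dK_x\le b-4\omega w_2+\iota .
\]

Put $k=(1-b/4)1\{b<2\}$ and $G(dx,dy)=k^2K_x(dy)F_X(dx)$. Then
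\[
H^2(P,P_G)=E\{(1-k)^2+k\omega H^2(F_x,K_x)\}.
\]
To make $s$ integrable, first set $k=0$ where $\int\|s\|\,dK_x$ exceeds a level, and let the level tend to infinity. Letting $\iota\to0$ afterwards, we obtain $J(\lambda)\le E\ell$ for the bounded function
\[
\ell=(1-k)^2+k^2b+k\omega w_1-k(4k-1)\omega w_2 .
\]

Put $\bar b=\min(b,2)$ and $q=\bar b^2+\omega w_2$. If $-1\le b<2$, then $1/2<k\le5/4$, $k(4k-1)\ge1/2$ and $(1-k)^2+k^2b\le b-5b^2/16$. If $b\ge2$, then $\ell=1$ and $q\le5$. In both cases
\begin{equation}\label{ell}
\ell\le\bar b+4\omega w_1-q/5 .
\end{equation}

\emph{Step 3: replacing the unknown centre $b$.} Let $\mu'=\lambda\T u(x,\beta,\alpha')$, let $a$ be the point of $I$ nearest to $1\{\omega<\kappa\}\mu'$, and let $\Delta=(a-b)/\omega\in[-4,4]$. We claim that
\begin{equation}\label{Delta}
\omega\Delta^2\le16q/\kappa+16\,\omega1_N .
\end{equation}
This is clear on $N$. If $\omega\ge\kappa$, then $|a-b|\le|b|$, so $\omega\Delta^2\le\min(b^2/\kappa,16)\le4\bar b^2/\kappa$.

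In the remaining case $\omega<\kappa\le\nu$, and $|a-b|\le|\mu'-b|$. We may assume $\mu'\ne b$. Then
\[
|w|=1\wedge\frac{|v-b|}{4\omega}\ge\frac{|\Delta|}{4}\Big(1\wedge\Big|\frac{v-b}{\mu'-b}\Big|\Big),\qquad
\frac{v-b}{\mu'-b}=1+\frac{\lambda\T\{s-u(x,\beta,\alpha')\}}{\mu'-b}.
\]
Hence $w_2\ge\Delta^2\nu/16\ge\Delta^2\kappa/16$, which proves (\ref{Delta}).

\emph{Step 4: a lower bound for $S$.} Let $\xi=a+\delta(v-a)/\omega$ and $\eta=\kappa/960$. Then $\eta\xi$ is the function (\ref{Tdef}) for the tuning with vector $\eta\lambda$ and $\tau=4\eta$. Also
\[
\xi=b+\delta(v-b)/\omega+\Delta(\omega-\delta)\ \ge\ \xi_0:=\bar b+4\delta w+\Delta(\omega-\delta)\ \ge\ -9 .
\]
By (\ref{ell}) and (\ref{Delta}),
\[
E(\xi_0\mid x)\ge\ell+q/5,\qquad E(\xi_0^2\mid x)\le3(\bar b^2+16\omega w_2+\omega\Delta^2)\le96q/\kappa+48\,\omega1_N .
\]
Since $2\eta\cdot96/\kappa=1/5$, (\ref{phipsi}) yields
\[
S\ge P\psi(\eta\xi_0)\ge\eta E\xi_0-2\eta^2E\xi_0^2\ge\eta\{J(\lambda)-\kappa E(\omega1_N)/10\}.
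\]
Take the supremum over $\lambda$ and use (\ref{fm}). \qed

\noindent{\bf Proof of Theorem \ref{main}.} Under H$j$, the residuals $R_{jk}$ at the true parameter have mean zero and lie in $[-1,1]$. By Hoeffding's inequality, model $j$ fails the residual check with probability at most $2ne^{-n\eps/2}\le e^{-t}$. We work on the event that it passes and $\mathcal E$ occurs.

\emph{Coverage.} Under H2, take $(\beta,\alpha)=(\beta^*,\alpha^*)$. Then $E(Tv\mid x,\delta)=T\mu$ for every tuning, and the arguments of $\phi$ in (\ref{cC}) and (\ref{cM}) have mean zero. Under H1, the argument in (\ref{cL}) also has mean at most zero.

Under H3, take $\gamma=\gamma^*$. Multiplication by $L$ changes the conditional law of $\delta$ to Bernoulli$(\pi')$, so $E\{(1+Tv)L\mid z\}=1+v$. Hence, for every $\beta$, the argument $X$ of $\phi$ in (\ref{cP}) satisfies
\begin{equation}\label{Pdrift}
E(X\mid z)\le(1+v)^{1/2}-1\le v/2 ,
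\end{equation}
and $EX\le0$ at $\beta^*$.

In each case Lemma \ref{unif}(a) gives $\beta^*\in\hat B_j$. It follows that $\hat\beta\in\hat B_1\cup\dots\cup\hat B_j$.

\emph{Proof of (\ref{b3}).} By Lemma \ref{dual}, it suffices to show that for every $\beta\in\hat B_1\cup\hat B_2\cup\hat B_3$ and every tuning with $\gamma'=\gamma^*$,
\begin{equation}\label{S12}
P\psi(Tv)\le12\eps .
\end{equation}
Suppose first that $\beta\in\hat B_1\cup\hat B_2$, with (\ref{Bj}) satisfied at some $\alpha$, which may be wrong. Write
\[
\phi(Tv)=\{\phi(Tv)-\phi(T\mu)\}+\{\phi(T\mu)-\phi(\mu)\}+\phi(\mu).
\]
The first and third terms belong to $\Phi_2(\beta,\alpha)$, so their empirical means are at most $2\eps$. Since $\pi'=\omega$, we have $E(T\mu\mid x)=\mu$. By Lemma \ref{unif}(a), the second term has empirical mean at most $\eps$. Thus $P_n\phi(Tv)\le5\eps$, and Lemma \ref{unif}(b) gives (\ref{S12}).

Suppose next that $\beta\in\hat B_3$, with (\ref{Bj}) satisfied at some $\gamma$. We may assume $P\psi(Tv)>0$. Since $\pi'=\omega$, we have $PL^{-1}=1$. Lemma \ref{unif}(b) and the Cauchy--Schwarz inequality give
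\[
6\eps\ge1-P\{(1+Tv)L\}^{-1/2}\ge1-\{1-P\psi(Tv)\}^{1/2}\ge P\psi(Tv)/2 .
\]
This proves (\ref{S12}).

\emph{Proof of (\ref{b1}) and (\ref{b2}).} Let $j\le2$ and $\beta\in\hat B_1\cup\dots\cup\hat B_j$, with (\ref{Bj}) satisfied at $\alpha$. By (\ref{cC}) and Lemma \ref{unif}(b),
\begin{equation}\label{marg}
P\psi(\lambda\T u)\le6\eps\qquad\text{whenever }\textstyle\inf_x\lambda\T u\ge-1/2 .
\end{equation}
Apply Lemma \ref{dual} with $z=x$, with $u$ in place of $s$, and with $\omega\equiv1$ and $\kappa=1$. Then $Tv=v$ and $N$ is empty. If $11520\eps\ge2$, the bounds to be proved are trivial. Otherwise there is a sequence of laws $G_X$ with $\int u\,dG_X\to0$ and $\limsup H^2(F_X,G_X)\le11520\eps$.

Let $K_x$ be a kernel with $\int s\,dK_x=u$ for every $x$, equal to $f(\cdot\mid x,\alpha)$ if $j=1$. Restricting $G_X$ to sets on which $\int\|s\|\,dK_x$ is bounded, and renormalizing, we may assume that $s$ is integrable under $G=K_xG_X$. Then $G\in\mathcal G_j(\beta,\alpha)$. The triangle inequality through the law $K_xF_X$ gives
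\begin{equation}\label{tri}
D_j(\beta)\le2E\{\omega H^2(F_x,K_x)\}+C\eps .
\end{equation}

Under H1, use (\ref{cL}) with $\alpha'=\alpha^*$. By Lemma \ref{unif}(b),
\[
6\eps\ge E\Big\{\omega\int f'\,\frac{f'-f}{f'+f}\,dy\Big\}=\frac12E\Big\{\omega\int\frac{(f'-f)^2}{f'+f}\,dy\Big\}\ge\frac12E\{\omega H^2(F_x,K_x)\}.
\]
Together with (\ref{tri}), this proves (\ref{b1}).

Under H2, put $u^*=u(x,\beta,\alpha^*)$, $d=u-u^*$ and $\|e\|_W^2=e\T W^+e$. The closed convex set $\{e:e^{\otimes2}\le W\}$ is the unit ball of $\|\cdot\|_W$ in the range of $W$. It contains $s-u$, $s-u^*$ and $d$. For $\alpha'=\alpha^*$, the argument $X$ in (\ref{cM}) therefore satisfies $|X|\le\delta\|d\|_W/4$ and $E(X\mid x)=\omega\|d\|_W^2/4$. By (\ref{phipsi}) and Lemma \ref{unif}(b),
\begin{equation}\label{dW}
E(\omega\|d\|_W^2)\le48\eps .
\end{equation}

Let $\Gamma=\var(s\mid x)$. Where $\rho\ge\kappa$, the matrices $\Gamma$ and $W$ have the same range and $\Gamma^+\le W^+/\kappa$. If also $\|d\|_W\le\kappa$, put
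\[
K_x=\{1+d\T\Gamma^+(s-u^*)\}F_x .
\]
This is a probability measure, because $|d\T\Gamma^+(s-u^*)|\le1$. Under it $s$ has mean $u$, and $H^2(F_x,K_x)\le d\T\Gamma^+d\le\|d\|_W^2/\kappa$. At all other $x$, including the null set where $E(s\mid x)\neq u^*$, take $K_x=f(\cdot\mid x,\alpha)$. Then, almost surely,
\[
H^2(F_x,K_x)\le2\|d\|_W^2/\kappa^2+2\cdot1\{\rho<\kappa\}.
\]
Now (\ref{tri}) and (\ref{dW}) give (\ref{b2}). \qed

\noindent{\bf Proof of Theorem \ref{sharp}.} We use a random regression function, following Robins \& Ritov (1997) and Wang et al.\ (2017). Put $\vartheta=\{t/(32n\kappa)\}^{1/2}\le\kappa/5$. Under $G_\pm$, let $y$ be independent of $x$, equal to $3/4$ with probability $1/2\pm\vartheta$ and to $1/4$ otherwise. Then
\[
H^2(P_{G_+},P_{G_-})=2\kappa\{1-(1-4\vartheta^2)^{1/2}\}\le8\kappa\vartheta^2=t/(4n).
\]
By Theorem \ref{lecam}, the test $1\{\check\beta>1/2\}$ errs with probability greater than $2e^{-t}$ under one of these laws. Suppose it is $G_+$; the other case is symmetric.

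Divide $[0,1]$ into $K$ equal cells. Let $m$ be constant on each cell, with independent values drawn from the law of $y$ under $G_+$, and let $y=m(x)$ under $F$. Averaged over $m$, the law of the sample is within $n^2/K$ of $P_{G_+}^n$ in total variation, since the two agree when the $x_i$ lie in distinct cells. Also $\int m\to1/2+\vartheta/2$ in probability as $K\to\infty$. So there is a realization of $m$ with $\beta^*\ge1/2+\vartheta/4$ under which $\check\beta\le1/2$ with probability greater than $2e^{-t}$.

For this $F$ and any $\beta\le1/2$, put $\eta=\vartheta/16$ and $X=\eta\{m-\beta+\delta(y-m)/\kappa\}$. Then $|X|\le1/2$, and $P_GX=\eta E_G(y-\beta)$ for every $G$. Under $F$ we have $X=\eta(m-\beta)$. By (\ref{weak}) and (\ref{phipsi}),
\[
D_3(\beta)\ge P\psi(X)\ge\eta\vartheta/4-2\eta^2=\vartheta^2/128=t/(4096\,n\kappa).
\]
\qed

\noindent{\bf Proof of Theorem \ref{explicit}.} We work on the event used for Theorem \ref{main} and take $\beta=\hat\beta$. Put $A=E\min(1,\eta/\omega)$, so that $A\ge\eta$ and $A\ge P(\omega<\eta)$. Let $e$ be a unit vector.

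Under H3, apply (\ref{S12}) with $\lambda=\eta e$ and $\tau=0$. Then
\[
Tv\ge X:=\lv+\delta(v-\lv)/(\omega\vee\eta)\ge-1/2 .
\]
We have $EX\ge\eta e\T\bar s(\beta)-2\eta A$ and $EX^2\le2\eta^2+8\eta A\le10\eta A$. By (\ref{phipsi}), $\|\bar s(\beta)\|\le12\eps/\eta+22A$.

Under H2, $\bar s(\beta)=Eu-Ed$. Taking $\lambda=\eta e$ in (\ref{marg}) gives $\|Eu\|\le6\eps/\eta+2\eta$. By (\ref{dW}), $E(\omega\|d\|^2)\le192\eps$. Also $\|d\|\le\omega\|d\|^2/\eta+2\min(1,\eta/\omega)$. These three bounds prove (\ref{e1}). For (\ref{e2}), use $\|Ed\|^2\le192M\eps$ and take $\eta=\eps^{1/2}$; the claim is trivial if $\eps>1/4$. \qed

\noindent{\bf Proof of Theorem \ref{regular}.} If $s$ is unbounded, ignore the index $j=2$ throughout.

Suppose that H$j$ is false. Orthants determine finite signed measures, so by C3 every $\theta$ has some $k$ with $PR_{jk}(\theta)\ne0$. By continuity and compactness, $\inf_\theta\max_{k\le k_0}|PR_{jk}(\theta)|>0$ for some finite $k_0$. These residuals are bounded and continuous on a compact parameter set, so they obey a uniform law of large numbers. Since $\eps\to0$, we have $\hat B_j=\emptyset$ with probability tending to one.

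If every H$j$ is false, then $\hat B=\mathcal B$ with probability tending to one, and we are done. Otherwise let $j$ be the first true index. With probability tending to one, $\mathcal E$ occurs and model $j$ passes the residual check. It remains to show that (\ref{Bj}) holds at $\tilde\beta$ and the true $\theta$.

At $\alpha^*$, the contrasts (\ref{cA}), (\ref{cM}) and, if $j=1$, (\ref{cL}) satisfy the hypothesis of Lemma \ref{unif}(a) for every $\beta$. The remaining contrasts have the form $\phi(X)$, with $X$ from (\ref{cC}) if $j\le2$ and from (\ref{cP}) if $j=3$. In the first case $X=E(\lambda\T s\mid x)$, and in the second (\ref{Pdrift}) holds. Let $X_-$ be the negative part of $X$. By (\ref{ee}), C4 and Jensen's inequality, there is $c>0$ such that, for all $\beta$ near $\beta^*$ and all these contrasts,
\[
EX\le\|\lambda\|\,\|\bar s(\beta)\|,\qquad EX_-\ge c\|\lambda\| .
\]
Since $|\phi(X)|\ge X_-/2$, Lemma \ref{unif} and (\ref{conc}) give
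\[
P_n\phi(X)\le\tfrac12EX-\tfrac14P\phi^2(X)+\eps\le\tfrac12\|\lambda\|\,\|\bar s(\beta)\|-\tfrac1{16}c^2\|\lambda\|^2+\eps\le\|\bar s(\beta)\|^2/c^2+\eps .
\]
By C4, $\|\bar s(\tilde\beta)\|^2=O_p(1/n)=o_p(\eps)$. Hence $\tilde\beta\in\hat B_j=\hat B$ with probability tending to one. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Bahadur, R. R. \& Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27.
\item Baraud, Y. \& Birg\'e, L. (2018). Rho-estimators revisited: general theory and applications. \emph{Ann. Statist.} 46.
\item Bertsekas, D. P. \& Shreve, S. E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
\item Compton, S. \& Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
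\item Donoho, D. L. \& Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273.
\item Gu, Y., Yin, Q., Cai, T. \& Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Han, P. \& Wang, L. (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100.
\item Khan, S. \& Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78.
\item Kitamura, Y., Otsu, T. \& Evdokimov, K. (2013). Robustness, infinitesimal neighborhoods, and moment restrictions. \emph{Econometrica} 81.
\item Laskowski, M. C. (1992). Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45.
\item Liang, T., Rakhlin, A. \& Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. COLT}.
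\item Liu, T., Yuan, X., Li, Z. \& Liu, A. (2016). An efficient and doubly robust empirical likelihood approach for estimating equations with missing data. arXiv preprint.
\item Ma, Y., Sant'Anna, P. H. C., Sasaki, Y. \& Ura, T. (2023). Doubly robust estimators with weak overlap. arXiv:2304.08974, revised 2026.
\item Mou, W., Ding, P., Wainwright, M. J. \& Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
\item Mou, W., Wainwright, M. J. \& Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.
\item Robins, J. M. \& Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16.
\item Robins, J. M., Rotnitzky, A. \& Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
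\item Rotnitzky, A., Lei, Q., Sued, M. \& Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. \emph{Biometrika} 99.
\item Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. \emph{Biometrika} 97.
\item van der Laan, L., Luedtke, A. \& Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.
\item Wang, Y.-X., Agarwal, A. \& Dud\'ik, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. \emph{Proc. ICML}.
\item Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. \& Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS J. Data Sci.} 1.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.
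\item Yang, C., Thomas, L. E. \& Li, F. (2026). Demystify doubly-robust estimation: the role of overlap. arXiv:2602.01648.
\end{list}

\end{document}
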